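# THE COST OF FINDING A HIDDEN INTERACTION BY PROJECTED STOCHASTIC FEATURE WEIGHTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two jumps, Gadat's feature selection algorithm updates a probability distribution on $d$ features by training a classifier on $k$ sampled features and making a projected stochastic gradient step with Gaussian noise. We determine, up to powers of $\log d$, how many classifier calls this scheme needs when the feature set is fixed, the start is uniform, and the label is the parity of $r$ hidden features, with $k\ge r\ge2$ fixed. For a classifier that can fit the parity, the energy has no spurious local minimum and exhaustive search takes $O(d^r)$ calls. If the output time and the noise amplitudes are chosen in advance, and the amplitudes form at most $K$ nonincreasing phases, the optimal number of calls is $\max\{d^{2r-1}/K,\ d^{r+1}\}$. The lower bound allows adaptive step sizes of any magnitude, and deterministic step sizes attain it. On this problem, monotone cooling therefore costs $d^{2r-1}$ calls, and no predetermined noise schedule catches up with exhaustive search.

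**Key words.** feature selection, stochastic approximation, projected Langevin algorithm, lower bounds, simulated annealing, sparse parity

**AMS subject classifications.** 62L20, 60J20, 68Q25, 62H30

## 1. Introduction.

This paper asks how fast the convergence in the feature selection method of Gadat [6] can be made. That method, like the optimal feature weighting algorithm of Gadat and Younes [7], maintains a distribution $P$ on $d$ features. It tries to minimize the mean error $\mathcal E(P)$ of a black-box classifier trained on $k$ features drawn from $P$. The gradient of $\mathcal E$ is a sum over $d^k$ tuples, so it is replaced by an estimate that costs one classifier call. Gaussian noise is added, and the result is projected onto the simplex. In [6] these steps alternate with jumps that change the feature set.

The convergence theorem for this approximation [6, Theorem 7.2] holds at fixed $d$ and gives no rate. The approximation exists to avoid an enumeration, so the natural improvement would be a guarantee that, with well-chosen step sizes and temperatures, it needs fewer calls than the enumeration. We show that for the scheme without jumps no such guarantee is possible, even when every local minimum of $\mathcal E$ is global.

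Our example is an interaction of $r$ hidden features, none of whose proper subsets is informative. We fix $k\ge r\ge2$, let $d$ grow, and start from the uniform distribution. The output time and the noise amplitudes are deterministic, and the amplitude may increase at most $K-1$ times. Up to powers of $\log d$, the scheme needs

$$T(d,K)=\max\{d^{2r-1}/K,\ d^{r+1}\}$$

calls before the hidden features receive appreciably more than their initial weight. This holds even for step sizes chosen by an observer who sees the past and knows the hidden features. Conversely, if the classifier fits the interaction exactly, a deterministic schedule nearly minimizes $\mathcal E$ within this number of calls.

Decreasing steps at a constant temperature, and the annealing suggested at the end of [6], have $K=1$. For $r=k=3$, the whole error function can be tabulated with $d^3$ calls. The best monotone cooling needs about $d^5$ calls, and the best schedule with reheating needs about $d^4$.

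We know of no earlier sharp bound in $d$ for this scheme. Quantitative results for projected Langevin algorithms [3, 14] are upper bounds that assume Lipschitz gradients or gradient estimates. The estimate used here is of score-function type [13], and its variance is unbounded near the boundary of the simplex.

The closest lower bound is due to Ben Arous, Gheissari, and Jagannath [2], who treat online gradient descent on the sphere. Their balance between drift and accumulated noise predicts our exponent $2r-1$, and our upper bound follows their division into a search phase and a descent phase. Their lower bound assumes a constant step and moment bounds on the noise. For information exponent at least three, it also requires the step to be so small that the accumulated noise stays at the scale of the initialization; for larger steps they indicate a weaker exponent. Our lower bound needs none of these restrictions. This matters, because large noise changes the answer from $d^{2r-1}$ to $d^{r+1}$.

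In other settings, Chen, Mikulincer, Reichman, and Wein [4] prove lower bounds for all temperature schedules of annealing on independent sets. Hajek and Sasaki [9] observed that monotone cooling need not be optimal, and Kontoyiannis and Meyn [11] compare annealing with restarted Langevin diffusions. Sparse parities are a standard test for gradient methods [1].

The main new estimate concerns large steps. These make the weights of irrelevant features collide with zero, and the projection charges the collisions to all the other weights. We measure this effect with a potential whose oscillation is only $O(1/d)$. It shows that, at small noise and whatever the step size, one step gains at most about $d^{-2}$ times the square of the signal.

Section 2 describes the scheme and the example. Section 3 proves the lower bound, and section 4 constructs the matching schedules. Section 5 discusses the variants that the results do not cover.

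## 2. Notation and settings.

**2.1. The scheme.** Let $\mathcal S$ be the set of probability vectors on $\{1,\dots,d\}$. For a tuple $\omega\in\{1,\dots,d\}^k$, let $g(\omega)$ be the training error of the classifier that uses the features in $\omega$. The energy is $\mathcal E(P)=\sum_\omega g(\omega)P^{\otimes k}(\omega)$. Starting from the uniform distribution $P_0$, the scheme iterates

$$P_{n+1}=\pi(P_n-\alpha_ny_n+s_n\xi_n),\qquad y_n(j)=\frac{g(\omega_n)\,\nu(\omega_n,j)}{P_n(j)}.\tag{1}$$

Here $\omega_n$ is drawn from $P_n^{\otimes k}$, $\nu(\omega,j)$ counts the occurrences of $j$ in $\omega$, and $y_n(j)=0$ if $P_n(j)=0$. The vector $\xi_n$ is standard Gaussian and independent of $\omega_n$ and of the past. The map $\pi$ is the Euclidean projection onto $\mathcal S$.

With $s_n=\sqrt{\sigma\alpha_n}$, this is scheme (14) of [6], with the estimate $y_n$ of [6, Definition 7.1] up to its sign convention. (The factor $g(\omega_n)$ appears in that definition but is omitted in the printed display (14).)

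We have $\pi(z)(j)=(z(j)-\theta)_+$, where the *threshold* $\theta$ is the unique number that makes these entries sum to one. The threshold is nondecreasing in $z$ and vanishes on $\mathcal S$. Adding a constant to all entries of $z$ adds that constant to $\theta$ and leaves $\pi(z)$ unchanged.

DEFINITION 2.1 (schedules). *A schedule consists of deterministic amplitudes $s_n\ge0$ and step sizes $\alpha_n\ge0$, where $\alpha_n$ is a measurable function of $(\omega_m,\xi_m)_{m<n}$. It has at most $K$ cooling phases if $s_{n+1}>s_n$ for at most $K-1$ values of $n$.*

Any schedule of finite length has at most $K$ cooling phases for some $K$.

**2.2. Conventions and tools.** Throughout, $k\ge r\ge2$ are fixed, $d$ is sufficiently large, and $L=\log d$. Positive constants $c,C$ depend only on $k$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. All runs have at most $d^{2r}$ steps, so we take union bounds over times and features without comment.

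We use Chernoff's bound for binomial variables and the following standard facts.

- By Freedman's inequality [5], a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $w$, stays w.o.p. within $L\sqrt w+L^2b$ of zero.
- By Kingman's inequality [10], a random walk started at zero, with i.i.d. increments of mean $-a<0$ and variance $w$, has expected supremum at most $w/(2a)$.
- Let $\Psi$ be the standard Gaussian tail. If $1/d\le\Psi(t)\le1/L$, then $1\le t\le\sqrt{2L}$ and $\Psi(t+1/L)=(1-o(1))\Psi(t)$.

**2.3. Hidden interactions.** Let $R$ be a set of $r$ features. We assume

$$\mathbf 1\{R\not\subset\omega\}\le g(\omega)\le1,\tag{2}$$

and call $g$ *exact* if the first inequality is always an equality. The normalization is harmless, since a constant factor in $g$ can be absorbed into $\alpha_n$.

*Example* 2.2. Take $\{-1,1\}^d$ as training set, with coordinates $X^1,\dots,X^d$ and label $\prod_{i\in R}X^i$. If $R\not\subset\omega$, the label is independent of the features in $\omega$, so every classifier has error $1/2$. Twice the error therefore satisfies (2) for every base classifier whose training error never exceeds $1/2$. The classifier that takes a majority vote for each value of $(X^j)_{j\in\omega}$ gives the exact $g$.

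Define

$$V(P)=P^{\otimes k}(R\subset\omega),\qquad \rho_j(P)=P^{\otimes(k-1)}(R\setminus\{j\}\subset\omega'),$$

where $\omega'$ is a tuple of length $k-1$. All $j\notin R$ share the same value of $\rho_j$, denoted $\rho_0$. Put $v_j=k(\rho_j-\rho_0)\in[0,k]$ and $\bar\rho=\max_j\rho_j=\max_{i\in R}\rho_i$. We have $\mathcal E\ge1-V$, with equality for exact $g$.

For one step from $P$, and $P(j)>0$, conditioning on a position at which $j$ is drawn gives

$$k(1-\rho_j)\le\mathbf Ey(j)\le k,\qquad y(j)\le\frac{k}{P(j)},\qquad \mathbf Ey(j)^2\le\frac{k^2}{P(j)}.\tag{3}$$

The first inequality is an equality for exact $g$. Also $\mathbf P(y(j)>0)\le kP(j)$.

For $i\in R$, the number $v_i/k$ is the probability that $\omega'$ contains $R\setminus\{i\}$ and avoids $i$. Hence

$$(1-P(i))^{k-r}\prod_{l\in R\setminus\{i\}}P(l)\ \le\ v_i\ \le\ k\rho_i\ \le\ C\prod_{l\in R\setminus\{i\}}P(l).\tag{4}$$

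Similarly,

$$\prod_{i\in R}P(i)\le V(P)\le k\min_{i\in R}P(i).\tag{5}$$

In particular $V^*:=\max_{\mathcal S}V\ge r^{-r}$.

LEMMA 2.3 (the landscape). *The function $V$ is log-concave on $\mathcal S$. Written as a polynomial in $(P(i))_{i\in R}$, it has gradient $v$. For exact $g$, every local minimum of $\mathcal E$ is global.*

*Proof.* By inclusion and exclusion,

$$V(P)=\sum_{A\subset R}(-1)^{|A|}(1-P(A))^k=\frac{k!}{(k-r)!}\int_{\prod_{i\in R}[0,P(i)]}\Big(1-\sum_iu_i\Big)^{k-r}du.$$

Differentiating the sum gives $v$. The integral is a marginal of a log-concave function of $(P,u)$, so it is log-concave by Prékopa's theorem [12]. Since $V>0$ on a dense subset of $\mathcal S$, the last claim follows. ∎

Trying every $r$-set, padded by repetition, finds $R$ in $\binom dr$ calls when $g$ is exact. A standard counting argument shows that this order is optimal, even with the product features that the jumps of [6] create.

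PROPOSITION 2.4 (the benchmark). *In Example 2.2, let $R$ be uniformly random. Suppose that a randomized algorithm accesses the labels only through $N$ training errors, each for a classifier that uses $k$ products of features. If it outputs $R$ with probability at least $1/2$, then $N\ge cd^r$.*

*Proof.* The label is independent of $k$ given products unless it equals the product of some of them. So each query returns $1/2$ for all but at most $2^k$ sets $R$. Fix the randomness of the algorithm and answer $1/2$ to every query. This is the true run for all but $2^kN$ sets, and it outputs a single set. The success probability is thus at most $(2^kN+1)/\binom dr$. ∎

## 3. Lower bound.

THEOREM 3.1. *Let $g$ satisfy (2). For every schedule with at most $K$ cooling phases and every deterministic $N\le L^{-20r}\,T(d,K)$,*

$$\mathbf P\Big(\max_{i\in R}P_N(i)\le\frac{4L^{11}}d\Big)\ge1-\frac CL.$$

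*On this event $\mathcal E(P_N)=1-o(1)$. The schedule may depend on $R$.*

Set

$$H=L^7/d,\qquad\lambda=1/(HL).$$

Call step $n$ *quiet* if $s_n\le L^5/d$, and a *kick* otherwise. We first construct a potential, then estimate the two kinds of step, and finally compare the hidden weights with a system of queues.

In this section we replace each $\xi_n(j)$ by $\xi_n(j)\mathbf 1\{|\xi_n(j)|\le L\}$. This leaves the run unchanged w.o.p., and the new variables are still i.i.d. and centered.

**3.1. A potential for the projection.** Let $\phi(0)=0$, and let $\phi'$ be the continuous function that

- equals $-1/4$ on $(-\infty,-4H]$,
- equals $x/(16H)$ on $[-4H,4H]$,
- is affine on $[4H,7H]$,
- equals $-2$ on $[7H,\infty)$.

Then $|\phi'|\le2$, and $\phi'$ is $(1/H)$-Lipschitz. Put $\Phi(z)=d^{-1}\sum_j\phi(z(j))$, so that $|\Phi|\le2/d$ on $\mathcal S$. The convex part of $\phi$ will detect the fluctuations of small weights. The negative slope will compensate for the mass released when a large weight is destroyed.

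Fix $P\in\mathcal S$. Call $j$ *heavy* if $P(j)>H$, and *light* otherwise. There are at most $1/H=o(d)$ heavy indices. For $\Delta\in\mathbb R^d$ with coordinate mean $\bar\Delta$, define

$$D(\Delta)=\bar\Delta+\Phi(P+\Delta-\bar\Delta\mathbf 1)-\Phi(P).$$

LEMMA 3.2. *Suppose that $\max_j\Delta(j)\le H/4$ and $|\bar\Delta|\le H/4$. If $P'=\pi(P+\Delta)$ has threshold $\theta$, then*

$$\theta+\Phi(P')-\Phi(P)\ge D(\Delta).$$

*Proof.* Put $w=P+\Delta-\bar\Delta\mathbf 1$ and $q=\theta-\bar\Delta$. Then $P'(j)-w(j)=(q-w(j))_+-q$. Both $P'$ and $w$ sum to one, so $\sum_j(q-w(j))_+=dq$. It follows that $q\ge0$ and $\sum_j|P'(j)-w(j)|\le2dq$.

If $w(j)\le4H$, then $P'(j)\le4H$ too, and $|\phi'|\le1/4$ between these two points. Every other $j$ is heavy and satisfies $|P'(j)-w(j)|\le q$. Therefore

$$\Phi(w)-\Phi(P')\le\frac q2+\frac{2q}{Hd}\le q,$$

which is the claim. ∎

**3.2. Quiet steps.** The next bound is uniform in the step size.

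PROPOSITION 3.3. *Let $P'$ result from one quiet step from $P$, with any $\alpha\ge0$, and let $P(i)>H$. There is a random variable $W$, determined by this step, such that*

$$[P'(i)-\Phi(P')]-[P(i)-\Phi(P)]\le W\quad\text{on }\{P'(i)>0\},\tag{6}$$

*and $\mathbf Ee^{\lambda W}\le\exp(\lambda C_1H^2\bar\rho(P)^2)$, where $C_1$ depends only on $k$.*

*Proof.* We have $|s\xi(j)|\le H/L$. At least $d-k$ indices are not drawn, so the threshold satisfies $(d-k)(-H/L-\theta)\le1$. Hence

$$s\xi(j)-\theta<H\quad\text{for all }j.\tag{7}$$

Define the truncated loss $\ell(j)=\min\{\alpha y(j),P(j)+H\}$, and put $\Delta=s\xi-\ell$. By (7), a truncated coordinate is sent to zero with or without truncation. Thus $P'=\pi(P+\Delta)$, with the same threshold. Moreover $|\bar\Delta|\le H/L+(1+kH)/d\le H/4$. By Lemma 3.2, on $\{P'(i)>0\}$ the left side of (6) is at most

$$s\xi(i)-\alpha y(i)-D(\Delta).\tag{8}$$

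We will choose $W$ at least as large as (8), with $|W|\le CH$. Then $e^{\lambda W}\le1+\lambda W+\lambda^2W^2$, and it suffices to prove

$$\mathbf EW+\lambda\mathbf EW^2\le CH^2\bar\rho^2.\tag{9}$$

*Case 1: $k\alpha\le H^2$.* Let $W$ be the expression (8). By (3), heavy indices have $\alpha y(j)\le H$, so their losses are not truncated. All losses $\ell(j)$ are at most $2H$, so $|\Delta(j)|$ and $|\Delta(j)-\bar\Delta|$ are at most $3H$. Set

$$\mathsf m=\frac{\mathbf E|\Delta|^2}d=\mathbf E(s\xi(1))^2+\frac{\mathbf E|\ell|^2}d,\qquad G=\frac{\mathsf m}H+\frac{\alpha^2}{H^2}.$$

The vector $\ell$ has at most $k$ nonzero entries and is independent of $\xi$. Together with (3), this gives

$$\mathbf E\Big(\sum_ja_j\Delta(j)\Big)^2\le\frac{4k\mathsf m}d\ \ \text{if }\max_j|a_j|\le\frac2d,\qquad \mathbf E\Delta(j)^2\le CHG\ \ \text{for heavy }j.\tag{10}$$

In particular $\mathbf E\bar\Delta^2\le4k\mathsf m/d$. Now take

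$$a_j=\frac1d\Big(1+\phi'(P(j))-\frac1d\sum_l\phi'(P(l))\Big).$$

The average in this formula has modulus at most $1/8$. So $\sum_ja_j=1$, $|a_j|\le2/d$, and $a_j\ge1/(2d)$ for light $j$. Light coordinates remain in the interval where $\phi$ is quadratic, and Taylor's formula gives

$$D(\Delta)\ge\sum_ja_j\Delta(j)+\frac1{32Hd}\sum_j(\Delta(j)-\bar\Delta)^2-\frac1{Hd}\sum_{j\text{ heavy}}(\Delta(j)-\bar\Delta)^2.$$

Let $\beta_j=k\alpha-\mathbf E\ell(j)$. By (3), $\beta_j\ge0$ for all $j$, and $\beta_j\le k\alpha\bar\rho$ for heavy $j$. Taking expectations and using (10), we obtain

$$\mathbf ED(\Delta)\ge-k\alpha-2k\alpha\bar\rho+\frac1{2d}\sum_{j\text{ light}}\beta_j+\frac{\mathsf m}{64H}-\frac{CG}{Hd}.\tag{11}$$

At least $d/2$ indices have $P(j)\le2/d$. For each of them, either $\beta_j\ge k\alpha/2\ge\alpha^2/H^2$, or $\mathbf E\ell(j)\ge k\alpha/2$. In the second case, $\mathbf P(\ell(j)>0)\le2k/d$ and the Cauchy–Schwarz inequality give $\mathbf E\ell(j)^2\ge k\alpha^2d/8\ge\alpha^2/H$. Consequently

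$$\frac1d\sum_{j\text{ light}}\beta_j+\frac{\mathsf m}H\ge\frac{\alpha^2}{2H^2}.$$

Since $Hd\to\infty$, inequality (11) becomes

$$\mathbf ED(\Delta)\ge-k\alpha-2k\alpha\bar\rho+cG.\tag{12}$$

Taylor's formula also gives $|D(\Delta)-\sum_ja_j\Delta(j)|\le|\Delta|^2/(2Hd)$. With $|\Delta|^2/d\le9H^2$ and (10), this yields

$$|D(\Delta)|\le CH,\qquad\mathbf ED(\Delta)^2\le C\mathsf m.\tag{13}$$

Thus $|W|\le CH$, $\mathbf EW\le3k\alpha\bar\rho-cG$, and $\lambda\mathbf EW^2\le CG/L$. The left side of (9) is therefore at most $3k\alpha\bar\rho-c\alpha^2/H^2$. Maximizing over $\alpha$ proves (9).

*Case 2: $k\alpha>H^2$.* For $0\le t\le1$, let $\Delta^t=s\xi-t\ell$ and $w^t=P+\Delta^t-\overline{\Delta^t}\mathbf 1$. Then

$$\frac{\partial}{\partial t}D(\Delta^t)=-\frac1d\sum_j\ell(j)\Big[1+\phi'(w^t(j))-\frac1d\sum_l\phi'(w^t(l))\Big].$$

Each $w^t(j)$ is within $H/2$ of $P(j)-t\ell(j)$. Light indices therefore have $|\phi'(w^t(j))|\le1/4$, and the average has modulus at most $1/2$. The bracket is always at most $2$, and it is negative when $P(j)-t\ell(j)\ge8H$. The quantity $P(j)-t\ell(j)$ decreases at speed $\ell(j)$ and stays at least $-H$. Integrating the at most $k$ nonzero terms gives

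$$D(\Delta)\ge D(s\xi)-18kH/d.$$

We may therefore take

$$W=s\xi(i)-H^2y(i)/k-D(s\xi)+18kH/d.$$

Put $\mathsf m_0=\mathbf E(s\xi(1))^2$. Applying (12) and (13) with $\alpha=0$, and using (3), we get $|W|\le CH$ and

$$\mathbf EW\le-H^2(1-\bar\rho)-\frac{c\,\mathsf m_0}H+o(H^2),\qquad\lambda\mathbf EW^2\le\frac CL\Big(\frac{\mathsf m_0}H+H^2\Big).$$

The sum is at most $H^2(\bar\rho-1/2)\le H^2\bar\rho^2$. ∎

**3.3. Kicks.** If step $n$ is a kick, put $b_n=\min\{s_n,1\}$ and define $t_n$ by $\Psi(t_n)=L^2/(db_n)$. Set

$$\delta_n=\frac{b_n}{8L},\qquad J_n(i)=2Lb_n\,\mathbf 1\{\xi_n(i)>t_n\}.$$

On quiet steps, set $\delta_n=J_n(i)=0$.

LEMMA 3.4. *W.o.p., every kick $n<N$ and every $i$ with $P_{n+1}(i)>0$ satisfy*

$$[P_{n+1}(i)-\Phi(P_{n+1})]-[P_n(i)-\Phi(P_n)]\le J_n(i)-2\delta_n.$$

*Proof.* Drop the index $n$. The number of $j$ with $\xi(j)>t+1/L$ is binomial with mean at least $L^2/(2b)$. So w.o.p. at least $L^2/(4b)$ such indices are absent from $\omega$. Their new weights sum to at most one, whence

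$$\theta\ge s(t+1/L)-4b/L^2\ge st+4\delta.$$

If $\xi(i)\le t$ and the weight of $i$ stays positive, it decreases by at least $4\delta$. In any case it increases by at most $\min\{sL,1\}\le bL$. The potential changes by at most $4/d\le\delta$. ∎

**3.4. Comparison with queues.** Let $u_n=C_1H^2\bar\rho(P_n)^2$ on quiet steps, and $u_n=0$ on kicks. Starting from zero, define

$$Y_{n+1}(i)=(Y_n(i)+J_n(i)-\delta_n)_+,\qquad U_{n+1}=(U_n+u_n-\delta_n)_+.$$

The first queue records the gains due to the Gaussian noise, and the second records the gains due to the signal. Put $h_0=2HL^3=2L^{10}/d$ and $Z_n(i)=h_0+Y_n(i)$.

LEMMA 3.5. *The processes $Z(i)$, $i\in R$, are independent, and $\mathbf EZ_n(i)\le2h_0$. W.o.p.,*

$$P_n(i)\le Z_n(i)+U_n\quad\text{for all }i\in R,\ n\le N.\tag{14}$$

*Proof.* The amplitudes are deterministic, so $Z(i)$ depends only on the $i$th coordinate of the noise. This gives independence.

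We have $Y_n(i)=\max_{a\le n}\sum_{a\le m<n}(J_m(i)-\delta_m)$. Divide the kicks into $O(L)$ classes of the form $\{m:\delta\le\delta_m<2\delta\}$, with $\delta\ge L^4/(8d)$. The maximum is at most the sum of the corresponding maxima for the classes. Within a class, the independent increments are stochastically dominated by i.i.d. copies of $\delta(32L^2\chi-1)$, where $\chi$ is Bernoulli with parameter $p=L/(8d\delta)\le L^{-3}$. These have mean at most $-\delta/2$ and variance at most $CL^4\delta^2p$. By Kingman's inequality, each class contributes at most $CL^5/d$ in expectation. Hence $\mathbf EY_n(i)\le CL^6/d\le h_0$.

For (14), fix $i$ and let $W_m$ be given by Proposition 3.3, applied conditionally on the past. We use an exponential drift argument in the manner of [8]. Over any fixed time interval, sum $W_m-u_m$ over the quiet steps with $P_m(i)>H$. The exponential of $\lambda$ times this sum has mean at most one. So w.o.p. all these sums are at most $L^2/\lambda=HL^3$.

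Suppose that $P_n(i)>H$, and let $a<n$ be the last earlier time with $P_a(i)\le H$. Add the increments of $P_m(i)-\Phi(P_m)$ from $a$ to $n$. Use Lemma 3.4 for kicks, (6) for quiet steps after $a$, and (7) for step $a$ if it is quiet. The result is

$$P_n(i)\le2H+\frac8d+HL^3+\sum_{a\le m<n}(J_m(i)+u_m-2\delta_m)\le h_0+Y_n(i)+U_n.\qquad∎$$

**3.5. Proof of Theorem 3.1.** Work on the event (14). Among the numbers $Z_n(i)$, $i\in R$, let $M_n$ be the second smallest and let $B_n$ be the product of the $r-2$ largest, with $B_n=1$ if $r=2$. Bounding a maximum of products by their sum, we get from Lemma 3.5 that

$$\mathbf EB_n\le Ch_0^{r-2},\qquad\mathbf E[M_nB_n]\le Ch_0^{r-1}.\tag{15}$$

We follow the ratio $U_n/M_n$, which starts at zero. Suppose that it is at most one at time $n$.

If step $n$ is a kick, then $M_{n+1}\ge M_n-\delta_n$ and $U_{n+1}=(U_n-\delta_n)_+$. The ratio does not increase.

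If step $n$ is quiet, the ratio increases by $u_n/M_n$. By (4) and (14), $\bar\rho(P_n)\le CM_nB_n$. Also $\bar\rho(P_n)\le CM_n$, because any $r-1$ features of $R$ include one of weight at most $2M_n$. Thus

$$u_n/M_n\le CH^2M_nB_n\min\{1,B_n\}.$$

By induction, $U_n\le M_n$ for all $n\le N$, provided that

$$CH^2\sum_{n<N,\ n\text{ quiet}}M_nB_n\min\{1,B_n\}\le1.\tag{16}$$

The quiet steps form at most $K$ deterministic intervals, and $B_n$ is constant on each. By (15), Lemma 3.5, and Markov's inequality, with probability at least $1-C/L$ we have

$$\sum_{n<N}M_nB_n\le LNh_0^{r-1},\qquad\max_{n<N,\ n\text{ quiet}}B_n\le LKh_0^{r-2},\qquad\max_{i\in R}Z_N(i)\le Lh_0.$$

The left side of (16) is then at most

$$CL^2Nh_0^{r+1}\min\{1,Kh_0^{r-2}\}\le CL^{20r-8}\,\frac{N}{T(d,K)}\le1.$$

Finally, (14) gives $P_N(i)\le Z_N(i)+M_N\le2Lh_0=4L^{11}/d$ for $i\in R$. The claim about the energy follows from (5). ∎

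*Remark* 3.6 (small noise). If $s_n\le L^5/d$ for every $n$, then $Z_n(i)=h_0$ and Markov's inequality is not needed. W.o.p. all hidden weights then stay at most $2h_0$ at every time up to $L^{-20r}d^{2r-1}$. In this case, which includes the noiseless scheme, a data-dependent stopping rule does not help either.

## 4. Matching schedules.

THEOREM 4.1. *Let $g$ be exact and fix $\varepsilon>0$. For $d$ large enough in terms of $k$ and $\varepsilon$, and for every $K\ge1$, there are a deterministic schedule with at most $K$ cooling phases and a time $N\le L^C\,T(d,K)$, neither depending on $R$, such that w.o.p.*

$$\mathcal E(P_N)\le\min_{\mathcal S}\mathcal E+2\varepsilon.$$

We may assume that $\varepsilon\le1/4$. The noise is again Gaussian, without truncation. Put

$$h=L^{-5}/d,\qquad\kappa=L^{-6r}.$$

We first show that the noiseless scheme escapes from suitable states, and then that it reaches the optimum and stays near it. Last, we use reheating to produce suitable states without destroying a solution already found. Each lemma starts its clock at zero from the state it specifies.

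A step is *noiseless* if $s=0$. Its threshold is nonpositive, and each undrawn index gains exactly $-\theta$. Let $\Lambda=\sum_j\min\{\alpha y(j),P(j)\}$, which is at most $k\sqrt{k\alpha}$ by (3). Conservation of mass gives

$$\frac\Lambda d\le-\theta\le\frac\Lambda{d-k}\le\sqrt\alpha.\tag{17}$$

**4.1. The search phase.** For $h\le x\le1$, call $P$ *$x$-ready* if

- all but at most $d/100$ indices have weight at least $h$;
- all features of $R$ have weight at least $h$;
- at least $r-2$ features of $R$ have weight at least $x$.

LEMMA 4.2. *From an $x$-ready state, run noiseless steps with $\alpha=h^3x^{r-2}L^{-6}$. W.o.p., $V\ge\kappa$ is reached within $n_1=\lceil L^2/(\alpha x^{r-2})\rceil$ steps.*

*Proof.* Put $\vartheta_m=\theta_m+k\alpha(1-\rho_0(P_m))$ and $\Theta_n=\sum_{m<n}\vartheta_m$. By (17), $\theta_m$ and $\vartheta_m$ are $o(h)$. If $P_m(j)\ge h/2$, then $\alpha y_m(j)=o(h)$, the new weight is positive, and

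$$P_{m+1}(j)-P_m(j)=\alpha v_j(P_m)-\vartheta_m+\zeta_m(j),\tag{18}$$

where $\zeta_m(j)$ is a martingale difference. Set $\zeta_m(j)=0$ when $P_m(j)<h/2$. By (3), these differences are bounded by $C\alpha/h$, and their total conditional variance is at most $Cn_1\alpha^2/h\le Ch^2L^{-4}$. So w.o.p. their sums over all intervals in $[0,n_1)$ are $o(h)$. Assume this from now on.

Let $\tau$ be the first time with $|\Theta_\tau|\ge h/4$, capped at $n_1$. Call $j$ *regular* if $P_0(j)\ge h$. By induction, every regular index keeps weight at least $h/2$ up to time $\tau$, and

$$P_n(j)=A_n(j)-\Theta_n+o(h),\qquad A_n(j)=P_0(j)+\alpha\sum_{m<n}v_j(P_m).\tag{19}$$

In particular $|P_n(j)-A_n(j)|\le h/2\le A_n(j)/2$.

Let $i_n$ minimize $A_n$ over $R$, and put $\mu_n=A_n(i_n)$. Since $P_n(i_n)\le1/2+h$, inequality (4) gives

$$v_{i_n}(P_n)\ge c\max_{i\in R}v_i(P_n),\qquad v_{i_n}(P_n)\ge cx^{r-2}\mu_n.\tag{20}$$

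Each step before $\tau$ therefore multiplies $\prod_{i\in R}A_n(i)$ by at least $1+c\alpha x^{r-2}$. This product lies between $h^r$ and $2^r$. Hence $\tau\le CL/(\alpha x^{r-2})<n_1$, and so $|\Theta_\tau|\ge h/4$.

If $\Theta_\tau\le-h/4$, the regular indices have gained at least $dh/5$ in total, while the others have lost at most $dh/100$. This is impossible. Thus $\Theta_\tau\ge h/4$, and $\Theta_\tau\ge\Theta_a$ for all $a\le\tau$.

A nonregular index lies outside $R$. Summing (18) after its last upward crossing of the level $h$ shows that its weight at time $\tau$ is at most $2h$. Conservation of mass and (19) now give

$$\alpha\sum_{m<\tau}\sum_{i\in R}v_i(P_m)\ge0.99\,d\Big(\frac h4-o(h)\Big)-\frac{dh}{50}\ge\frac{dh}5.$$

By (20), $\alpha\sum_{m<\tau}v_{i_m}(P_m)\ge cdh$. Each $A_m(i)$ is nondecreasing, so the increments it receives at times with $i_m=i$ total at most $\mu_\tau+k\alpha$. It follows that $\mu_\tau\ge cdh=cL^{-5}$. By (5), $V(P_\tau)\ge\kappa$. ∎

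**4.2. The descent phase.** Let $F=\log(V^*/V)$, which is convex by Lemma 2.3.

LEMMA 4.3. *From a state with $V\ge\kappa$, run noiseless steps with a constant $0<\alpha\le d^{-3}$. W.o.p., $F(P_n)\le2\varepsilon$ whenever $L^{6r+3}/\alpha\le n\le d^{2r}$.*

*Proof.* Consider one step from $P$ to $P'$, and fix $Q\in\mathcal S$. By (17), $P'=\pi(P-\ell)$, where

$$\ell(j)=\min\{\alpha y(j),P(j)+\sqrt\alpha\}\le C\sqrt\alpha.$$

Since $\pi$ is nonexpansive,

$$|P'-Q|^2-|P-Q|^2\le\Xi:=|\ell|^2-2\langle\ell,P-Q\rangle.$$

Write $\mathbf E\ell(j)=k\alpha(1-\rho_j)-\beta_j$. Then $0\le\beta_j\le k\alpha$, and $\beta_j=0$ unless $P(j)\le\sqrt{k\alpha}$. So $\sum_j\beta_j(P(j)-Q(j))$ and $\mathbf E|\ell|^2$ are both at most $Cd\alpha^{3/2}\le C\alpha d^{-1/2}$. The entries of $P-Q$ sum to zero, and therefore

$$\mathbf E\Xi\le-2\alpha\langle v(P),Q-P\rangle+C\alpha d^{-1/2},\qquad|\Xi|\le C\sqrt\alpha,\qquad\mathbf E\Xi^2\le C\alpha d^{-1/2}.\tag{21}$$

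Let $\eta=\kappa/L$, and let $P^*$ maximize $V$. A *stage* starts at a time $a$ with $V(P_a)\ge\kappa$ and $F(P_a)>\varepsilon$. It ends at the first $n$ with $F(P_n)\le F(P_a)-\eta\varepsilon/2$. For this stage take $Q=P_a+\eta(P^*-P_a)$. Then $|P_a-Q|^2\le2\eta^2$, and $F(Q)\le F(P_a)-\eta\varepsilon$ by convexity.

On the ball $|P-Q|\le2\eta$ we have $V(P)=(1+o(1))V(P_a)$, since $|v|\le C$. If $P_n$ lies in this ball and the stage has not ended, convexity gives

$$\langle v(P_n),Q-P_n\rangle\ge V(P_n)\big(F(P_n)-F(Q)\big)\ge\kappa\eta\varepsilon/4.$$

By (21), the martingale part of the sum of the variables $\Xi$ over at most $\lceil1/\alpha\rceil$ steps is w.o.p. $O(Ld^{-1/4})=o(\eta^2)$. By induction, until the stage ends or $\lceil1/\alpha\rceil$ steps have passed,

$$|P_n-Q|^2\le3\eta^2-(n-a)\alpha\kappa\eta\varepsilon/4.$$

The right side is negative at $n-a=\lceil1/\alpha\rceil$. So the stage ends sooner, and $F\le F(P_a)+o(1)$ throughout it.

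Initially $F\le\log(1/\kappa)\le L$. At most $2L/(\eta\varepsilon)+1$ consecutive stages therefore bring $F$ down to $\varepsilon$, and they take at most $L^{6r+3}/\alpha$ steps. A single step moves $P$ by $O(\sqrt\alpha)$. Whenever $F$ later crosses above $\varepsilon$, it is thus at most $\varepsilon+o(1)$. The stages that follow start from decreasing values of $F$, and each overshoots its starting value by $o(1)$. Hence $F$ stays below $2\varepsilon$. ∎

For $1/d\le x\le1$, an *$x$-run* consists of $\lceil L^{6r+4}/(\alpha x^{r-2})\rceil$ noiseless steps with $\alpha=h^3x^{r-2}L^{-6}$. Lemmas 4.2 and 4.3 and the Markov property give the following.

COROLLARY 4.4. *An $x$-run has at most $L^Cd^3x^{-2(r-2)}$ steps. If it starts from an $x$-ready state, or from a state with $V\ge\kappa$, it ends w.o.p. with $F\le2\varepsilon$.*

**4.3. Reheating.** Let $L^{10}/d\le s\le L^{-5}$ and $x=s/(2L)$. A *reheating block* consists of three parts:

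1. $\lfloor d/(2k)\rfloor$ noiseless steps with $\alpha=1/(dL)$;
2. one step with $\alpha=0$ and amplitude $s$;
3. $n_3=\lfloor L^4/(2kx)\rfloor$ noiseless steps with $\alpha=x^2/L^4$.

Part 1 spreads some mass over many features. Part 2 raises a random set of features to the level $2x$. Part 3 gives the remaining features a small positive weight again.

LEMMA 4.5. (a) *From any state, the block ends in an $x$-ready state with probability at least $c(dsL^3)^{-(r-2)}$.*

(b) *From a state with $V\ge V^*/2$, it ends w.o.p. with $V\ge\kappa$.*

*Proof.* (a) *Part 1.* At each step, some $i_0\in R$ has weight at most $1/2$. With probability at least $2^{-k-1}$, no draw equals $i_0$ and the first draw has weight at least $1/(4d)$. In that case $g(\omega)=1$, and (17) gives $-\theta\ge\alpha/d$. W.o.p. this happens in at least $cd$ steps. At least $d/2$ indices are never drawn, and they end with weight at least $c_0/(dL)$, for a constant $c_0>0$.

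*Part 2.* Put $p=1/(dsL^3)$, so that $dp\ge L^2$, and define $t$ by $\Psi(t)=p$. W.o.p. all $|\xi(j)|\le L$, at most $2dp$ indices have $\xi(j)>t$, and at least $d/8$ indices of weight at least $c_0/(dL)$ have $\xi(j)\le0$. Then

$$\sum_j\big(P(j)+s\xi(j)-st\big)_+\le1+2dp\,sL-\frac{c_0}{8L}<1,$$

so $\theta<st$. Call $j$ a *winner* if $\xi(j)>t+1/L$. Every winner then receives weight at least $2x$, and w.o.p. at least $dp/4$ winners lie outside $R$.

Choose two features $i,i'\in R$. The other $r-2$ features of $R$ are all winners with probability at least $(p/2)^{r-2}$. With everything except $\xi(i)$ fixed, the new weight of $i$ is a nondecreasing piecewise affine function of $\xi(i)$. Its slope is at least $s/2$ wherever its value lies in $(0,1)$, since the support then has at least two elements. So it lies in $(0,2x)$ with conditional probability at most $2/L$. The same holds for $i'$. Thus, given that the other $r-2$ features are winners, with probability $1-o(1)$ each of $i,i'$ has weight either zero or at least $2x$.

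*Part 3.* We have $n_3=o(d)$ and $x/(4k)\le n_3\alpha\le x/(2k)$. Let $\Gamma$ be the sum of $-\theta$ over these steps. Every index that is never drawn gains exactly $\Gamma$, so $\Gamma\le2/d$.

Consider an index that starts with weight at least $2x$. As long as its weight is at least $x$, its losses $\alpha y(j)$ are at most $kx/L^4$, and their total conditional variance is at most $Cx^2/L^4$. W.o.p. their sum stays within $o(x)$ of the sum of their conditional means, which is at most $x/2$. The weight therefore stays at least $x$.

For a winner outside $R$, each conditional mean equals $k\alpha(1-\rho_0)\ge2^{-k}k\alpha$, so its total loss is at least $cx$. By (17),

$$\Gamma\ge\frac1d\cdot\frac{dp}4\cdot cx\ge\frac{c}{dL^4}\ge h.$$

All but $o(d)$ indices are never drawn, and they end with weight at least $h$. An index that starts at zero has weight at most $2/d$ throughout, so the probability that it is ever drawn is at most $2kn_3/d=o(1)$. This proves (a), since the w.o.p. events fail with probability negligible compared with $p^{r-2}$.

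(b) By (5), every feature of $R$ starts with weight at least $c_1=V^*/(2k)$. While its weight is at least $c_1/2$, a noiseless step removes at most $2k\alpha/c_1$. The step sizes in the block sum to $o(1)$, and part 2 changes each weight w.o.p. by at most $2sL=o(1)$. These weights therefore stay above $c_1/2$, and (5) gives the claim. ∎

**4.4. Proof of Theorem 4.1.** The inequality $F\le2\varepsilon$ implies both $\mathcal E\le\min\mathcal E+2\varepsilon$ and $V\ge V^*/2$.

The uniform distribution is $(1/d)$-ready. By Corollary 4.4, a single $(1/d)$-run succeeds within $L^Cd^{2r-1}$ steps and uses no noise. This proves the theorem if $r=2$ or $K<L^{16(r-2)}$.

Otherwise, take

$$s=\min\Big\{L^{-5},\ \frac{K^{1/(r-2)}}{dL^6}\Big\},\qquad x=\frac s{2L},\qquad m=\big\lceil L^2(dsL^3)^{r-2}\big\rceil.$$

Then $s\ge L^{10}/d$ and $m\le K/L+1\le K-1$. Perform $m$ cycles, each consisting of a reheating block followed by an $x$-run. The amplitude increases $m$ times, so there are at most $K$ cooling phases.

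By Lemma 4.5(a), w.o.p. some block ends in an $x$-ready state. By Corollary 4.4, that cycle ends w.o.p. with $F\le2\varepsilon$. By Lemma 4.5(b) and Corollary 4.4, so does every later cycle. The total number of steps is at most

$$L^C(ds)^{r-2}\,d^3s^{-2(r-2)}=L^Cd^{r+1}s^{-(r-2)}\le L^{C}\,T(d,K).\qquad∎$$

## 5. Conclusion.

On an exact hidden interaction of order $r$, Theorems 3.1 and 4.1 determine the cost of scheme (1), up to powers of $\log d$, for every number of cooling phases. A constant step without noise is essentially optimal among monotone schedules. Allowing $K$ phases divides the cost by $K$ until $K$ is about $d^{r-2}$. Beyond that point, no predetermined noise schedule and no choice of step sizes removes the remaining factor $d$ over exhaustive search.

The obstruction lies in the update rule, since uniform sampling already meets a perfect tuple after $O(d^r)$ calls on average. The lower bound does not cover algorithms that store such a tuple, subtract the chance level from $g$, or adapt the noise amplitude to the observed errors. Outside the setting of Remark 3.6, it does not cover data-dependent output times.

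We have also kept the feature set fixed. The acceptance rule for the jumps of [6] uses values of $\mathcal E$, so its cost depends on how those values are computed or estimated. Proposition 2.4 shows that every black-box implementation needs at least of order $d^r$ calls. Whether jumps with estimated energies can attain that order is left open.
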